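\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,algorithm,algpseudocode,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\te}{\tilde\varepsilon}
\newcommand{\cid}{\xrightarrow{D}}
\newcommand{\cip}{\xrightarrow{\Prob}}
\newcommand{\lp}{\lessapprox}
\DeclareMathOperator{\tr}{tr}

\title{Single-Index Bandits without Overlap:\\ Sharp Rates, Inference, and Efficiency}
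\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference for the index parameters of a contextual bandit whose arms have single-index rewards with unknown links. The existing central limit theorem for this model needs known propensities, a known covariate score and forced exploration, and its rate deteriorates as exploration decays. We remove all three requirements and identify the optimal rate. It is governed by an effective sample size $n_t$: the sum over rounds of the expected minimum of the arm's propensity at three independent contexts. For any policy with $n_t\ge(\log t)^{\log\log t}$, which may be unknown, deterministic and unstable, we construct a studentized estimator with a standard normal limit. Coverage holds for every admissible value of its one tuning parameter, and a value of order $n_t$ gives the rate $n_t^{-1/2}$ with no logarithmic loss. A matching lower bound holds for every prescribed distribution of the propensities. In particular, $t^{2/3+\epsilon}$ informative pulls suffice for inference however they are selected, whereas $t^{2/3}$ pulls need not permit consistent estimation. A second, tuning-free estimator is semiparametrically efficient whenever the policy converges. Under mild conditions, every policy with sublinear regret therefore supports efficient $\sqrt t$-inference for each arm that is optimal with positive probability.
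\end{abstract}

\section{Introduction}

In a single-index contextual bandit, the mean reward of arm $i$ at context $x$ is $f_i(x^\top\beta_i)$, with both the link $f_i$ and the index $\beta_i$ unknown. The direction of $\beta_i$ describes which covariates drive the response to that arm, so it is a natural target of inference. For independent data, $\sqrt t$-inference and the efficiency bound are classical \citep{ichimura,neweystoker}. Bandit data are harder, because the policy decides from earlier rewards where each arm will be observed.

\citet{abs} opened the study of inference in this model. Their main result (Theorem~1) is a central limit theorem (CLT) for an inverse-propensity-weighted Stein estimator. Let $p_s^\star$ be the smallest propensity in round $s$, and let $r_t=t^{-2}\sum_{s\le t}1/p_s^\star$. They assume $t^{2\alpha}r_t\to0$ for some $\alpha>0$ and obtain an error of order $\sqrt{r_t}$. The estimator uses the propensities and the score function of the covariates, and it needs $\E f_i'(X^\top\beta_i)\neq0$. They leave the case of an unknown score open. With exploration probability $s^{-1/3}$ their rate is $t^{-1/3}$, and deterministic policies are not covered.

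Other work on single-index bandits concentrates on regret \citep{kang,macai,dey,aryaong}. The closest to our problem is \citet{macai}, who estimate arm-specific indices at the parametric rate, up to logarithms, within their own batched algorithm and under a monotonicity condition.

General methods for adaptively collected data fall into three groups. The first reweights or centers the observations with known or consistently estimated propensities \citep{hadad,zhang21,lin,leiner}. Within this group, \citet{lin} allow a nonparametric nuisance in partially linear models. The second assumes that the design stabilizes \citep{laiwei}. Under a directional form of this condition, \citet{shen} prove efficiency in linear models of growing dimension. Without stability, least squares can have a non-normal limit \citep{zhang20}. The third group uses predictable weights in linear regression and does not need to know the policy \citep{deshpande,khamaru,ying}. These results do not cover a model in which an unknown function is evaluated at the unknown parameter and the policy is arbitrary.

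Our approach reduces the single-index bandit to an adaptive linear regression. The efficient score for the index involves the residual of the context given its index value. Under an unknown policy that changes in every round, the conditional mean in this residual cannot be estimated. We replace it by a sequential forecast that is \emph{calibrated} against ridge functions along every data path. Calibration removes the unknown link from the estimating equation. The randomness of fresh contexts then keeps the residuals from being too small.

Several tools are borrowed. The forecasts come from defensive forecasting \citep{vovk,fosterhart}, and our pilot estimate is an online Newton step \citep{hazan}. The final weights are a version of the decorrelating weights of \citet{deshpande}; see also \citet{khamaru}. Following \citet{ying}, we use them in an estimating equation and fill unused variance with auxiliary noise. That random contexts can substitute for exploration is known from greedy linear bandits \citep{kannan,bastani}.

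\subsection*{Contributions}
\begin{itemize}
\item \textbf{Inference under arbitrary policies.} Theorem~\ref{thm:main} is a feasible CLT for the index that needs no overlap, no stability, and no knowledge of the policy or the covariate law. The link need not be monotone. Under the exploration condition of \citet{abs}, the rate is never worse than $\sqrt{r_t}$ and can be polynomially better.
\item \textbf{The optimal rate.} Theorem~\ref{thm:lower} shows that our effective sample size is sharp for every distribution of the propensities. For arbitrary selection rules, the critical number of pulls is $t^{2/3}$.
\item \textbf{Efficiency at no cost in regret.} Theorem~\ref{thm:eff} gives an estimator that adapts to the effective sample size up to logarithms and is efficient under convergent policies. Corollary~\ref{cor:regret} applies both estimators to all policies with sublinear regret.
\end{itemize}

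\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|a\|_H^2=a^\top Ha$ and $a^{\otimes2}=aa^\top$. The standard basis vectors are $\e_j$. A point of $\R^d$ is written $x=(x^{(1)},z)$, where $z=z(x)\in\R^k$ and $k=d-1\ge1$. For $\vartheta\in\R^k$, put $u_\vartheta(x)=x^{(1)}+\vartheta^\top z$. Finally, $\ell_t=(\log t)^{\log\log t}$.

\section{Problem Setup}\label{sec:setup}

In round $s=1,\dots,t$, a policy sees a context $X_s=(X_s^{(1)},Z_s)\in\R^d$, chooses $A_s\in\{1,\dots,L\}$ and receives
\[
Y_s=f_{A_s}(X_s^\top\beta_{A_s})+\varepsilon_s .
\]
Let $\F_s$ be the history through round $s$, and let $\G_s=\F_{s-1}\vee\sigma(X_s,A_s)$. The policy may depend on the horizon $t$. We fix one arm $i$ and write
\[
f=f_i,\qquad \beta=\beta_i,\qquad I_s=\1\{A_s=i\},\qquad \pi_s(x)=\Prob(A_s=i\mid\F_{s-1},X_s=x).
\]
Only the line spanned by $\beta$ is identified, so we normalize $\beta=(1,\theta)$ with $\theta\in\R^k$. This requires a nonzero first coordinate, which a random rotation of the coordinates ensures almost surely.

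\begin{assumption}[Model assumptions]\label{ass}
\leavevmode
\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
\item \textbf{Contexts.} $X_s$ is independent of $\F_{s-1}$ and has a fixed law $P_X$ with a Lebesgue density $p$.
\item \textbf{Noise.} On $\{I_s=1\}$, the conditional law of $\varepsilon_s$ given $\G_s$ is a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.
\item \textbf{Link.} The derivative $f'$ is bounded and H\"older continuous of some order $\nu\in(0,1]$, and $\Prob\{f'(X^\top\beta)\ne0\}>0$.
\end{enumerate}
\end{assumption}

\begin{Remark}
(i) The procedure knows none of the laws or constants above. (ii) In contrast to \citet{abs}, we do not need a smooth density, a sub-Gaussian score, noise moments above the second, or $\E f'\neq0$. We do add the regularity of $f'$ in (M3) and a noise law that is constant in time. (iii) Their CLT is centered at a projection coefficient, which is proportional to $\beta$ when the score has isotropic covariance. We target the index direction itself for every $P_X$, and we do not estimate the length of that coefficient.
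\end{Remark}

Call a Borel set $\K$ \emph{informative} if it is bounded, $P_X(\K)>0$, $p$ is bounded on $\K$, and $|f'(x^\top\beta)|$ is bounded away from zero on $\K$. Such sets exist by (M3). We fix one for the analysis; the estimators do not use it. The \emph{effective sample size} is the random variable
\begin{equation}\label{eq:n}
n_t=\sum_{s=1}^t\int_0^1P_X\{x\in\K:\pi_s(x)>\tau\}^3\,d\tau .
\end{equation}
The $s$th term is the expected minimum of $\pi_s\1_\K$ at three independent contexts. The cube has a simple origin. A set of probability $q$ can be squeezed into a slab of width of order $q$, where it carries information of order $q\cdot q^2$ about one direction.

Put $q_s=\int_\K\pi_s\,dP_X$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:nlower}
n_t\ge P_X(\K)^3\sum_{s\le t}p_s^\star\ge\frac{P_X(\K)^3}{r_t},
\qquad
n_t\ge\sum_{s\le t}q_s^3\ge\frac1{t^2}\Big(\sum_{s\le t}q_s\Big)^3 .
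\end{equation}

Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:inf} states the main results, and Section~\ref{sec:regret} treats policies with sublinear regret. The Supplement contains all proofs.

\section{Algorithm}\label{sec:alg}

The procedure makes one pass over the data, in the order of collection, and does not interfere with the policy. It is defined for all sufficiently large $t$.

\paragraph*{Scales and grids}
Set
\[
\Lambda=\lceil\log t\rceil,\qquad \eta^{-1}=\big\lceil e^{(\log\log t)^{5/4}}\big\rceil,\qquad h^{-1}=\big\lceil e^{(\log\log t)^{3/2}}\big\rceil .
\]
Each of $\Lambda,\eta^{-1},h^{-1},\ell_t,t$ is eventually smaller than any fixed positive power of the next. Rewards are clipped to $y_s=\chi(Y_s)$, where $\chi(y)=\Lambda^2\tanh(y/\Lambda^2)$.

Partition $\B=[-\Lambda,\Lambda]^d$ into \emph{cubes} of side $h$, and partition $[-\Lambda^2,\Lambda^2)$ into \emph{windows} of length $\eta$. Let $\mathcal V=[-\Lambda,\Lambda]^k\cap t^{-2}\mathbb Z^k$. The class $\mathcal R$ of \emph{ramps} consists of the constant $1$ and the functions
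\[
x\mapsto\min\{1,\ t^2(u_\vartheta(x)-r)_+\},\qquad \vartheta\in\mathcal V,\quad r\in[-\Lambda^2,\Lambda^2]\cap t^{-2}\mathbb Z .
\]

\paragraph*{The forecasting rule}
A forecaster has a finite set $\mathcal E$ of tests. It keeps a capital $C_{e,\kappa}$, initially $1$, for each $e\in\mathcal E$ and each $\kappa\in\{\pm2^{-j}\Lambda^{-5}:1\le j\le\lceil\log_2t\rceil\}$. When called in round $s$, it receives a compact convex set $D\ni X_s$ and continuous maps $\phi_e:D\to\R^d$, but not $X_s$ itself. It returns the lexicographically smallest $m\in D$ such that
\begin{equation}\label{eq:vi}
F(m)^\top(x-m)\le0\ \text{ for all }x\in D,\qquad\text{where }F(m)=\sum_{e,\kappa}\kappa\,C_{e,\kappa}\,\phi_e(m).
\end{equation}
A solution exists by Brouwer's theorem, applied to the projection of $m+F(m)$ onto $D$. The solution set is compact, so the selection is well defined and measurable. Each capital is then multiplied by $1+\kappa\zeta_{s,e}$, where $\zeta_{s,e}=\phi_e(m)^\top(X_s-m)$ is the \emph{outcome} of test $e$.

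Algorithm~\ref{alg} uses two kinds of forecaster.
\begin{itemize}
\item There is a \emph{local forecaster} for each cube $Q$ and each $j\le d$. It receives the segment $D=\bar Q\cap(X_s+\R\e_j)$, and its tests are $\phi(m)=\rho(m)\e_j$ for $\rho\in\mathcal R$.
\item The \emph{main forecaster} receives the slice $D_s=\{x\in\B:u_{\theta_s}(x)=U_s\}$, where $\theta_s$ is the current pilot estimate and $U_s=u_{\theta_s}(X_s)$. For each window $W$ its tests are
\begin{equation}\label{eq:tests}
\phi(m)=c_W\,\rho(m)\,(0,a_s)\qquad\text{and}\qquad\phi(m)=c_W^2\,(0,\vartheta-z(m)),
\end{equation}
and they are zero when $U_s\notin W$. Here $\rho\in\mathcal R$ and $\vartheta\in\mathcal V$. The sequence $(a_s)$ ranges over the \emph{tested directions}: $a_s=\vartheta$ and $a_s=\vartheta-\theta_s$ for $\vartheta\in\mathcal V$, and $a_s=\Psi_{s-1}^\top\e_j$ for $j\le k$.
\end{itemize}
The quantities $c_W$, $\theta_s$ and $\Psi_s$ are maintained by the algorithm.

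\begin{algorithm}[ht]
\caption{Calibrated residuals for one arm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a deterministic $\lambda\in[\ell_t,t]$. Set $H_0=\Psi_0=\mathrm I_k$ and $\theta_1=0$. All windows are closed.
\For{$s=1,\dots,t$}
\State \emph{Residual step.} The round is \emph{active} if $I_s=1$, $X_s\in\B$ and $U_s$ lies in an open window $W$. If so, obtain the main forecast $m_s$ and set
\[
v_s=c_W\{Z_s-z(m_s)\},\qquad \bar y_s=y_s-\mu_W .
\]
Otherwise set $v_s=0$ and $\bar y_s=0$.
\State Set $\tilde y_s=\bar y_s+v_s^\top\theta_s$, \ $H_s=H_{s-1}+v_sv_s^\top$ and $\Psi_s=\Psi_{s-1}(\mathrm I_k-v_sv_s^\top/\lambda)$.
\State \emph{Pilot step.} If the round is active, let $\theta_{s+1}$ be the projection of $\theta_s+H_s^{-1}v_s\bar y_s$ onto $\Theta$ in the norm $\|\cdot\|_{H_s}$. Otherwise let $\theta_{s+1}=\theta_s$.
\State \emph{Gradient step.} If $I_s=1$ and $X_s$ lies in an uncertified cube $Q$, call its $d$ local forecasters. Let $\xi_{s,j}$ be the $j$th coordinate of $X_s$ minus that of the $j$th forecast. Once $V_{Q,j}=\sum\xi_{r,j}^2\ge h^{-2}$ for every $j$, \emph{certify} $Q$ and freeze
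\[
\hat\mu_Q=\text{the average of the }y_r,\qquad \hat\gamma_{Q,j}=V_{Q,j}^{-1}\sum\xi_{r,j}y_r .
\]
Sums and averages run over the pulls in $Q$ so far. Call a certified cube \emph{steep} if $|\hat\gamma_{Q,1}|\ge1/\Lambda$ and $\|\hat\gamma_Q\|\le\Lambda$.
\State When the first steep cube $Q$ appears, set $\theta_{s+1}=z(\hat\gamma_Q)/\hat\gamma_{Q,1}$. Let $\Theta$ be the closed ball of radius $\eta$ about this point, and let $S_W=\{x\in\B:u_\vartheta(x)\in W\text{ for some }\vartheta\in\Theta\}$.
\State \emph{Open} each closed window $W$ for which $S_W$ meets a steep cube $Q$, and freeze $(\mu_W,c_W)=(\hat\mu_Q,\hat\gamma_{Q,1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

The gradient step supplies rough values of the link and its slope wherever the policy has placed enough data. The residual step turns later pulls into pairs $(v_s,\tilde y_s)$ that behave like observations from a linear model with coefficient $\theta$. By construction, $\|v_s\|\le2\sqrt k\Lambda^2$ and $\|\theta_s\|\le\Lambda^2+1$. All test outcomes are $O(\Lambda^4)$, so the capitals stay positive.

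\section{Estimation and Inference for the Index Parameter}\label{sec:inf}

\subsection{Asymptotic Inference under Arbitrary Policies}\label{sec:main}

Let $\hat\sigma^2$ be the average of $\bar y_s^2$ over the active rounds, and let $G\sim\mathcal N(0,\mathrm I_k)$ be independent of the data. Define
\begin{equation}\label{eq:est}
\hat\theta_t=(\mathrm I_k-\Psi_t)^{-1}\Big\{\frac1\lambda\sum_{s=1}^t\Psi_{s-1}v_s\tilde y_s+\frac{\hat\sigma}{\sqrt{2\lambda}}\Psi_tG\Big\},
\qquad
B_t=\frac{\sqrt{2\lambda}}{\hat\sigma}(\mathrm I_k-\Psi_t).
\end{equation}

\begin{theorem}[Inference for the index without overlap]\label{thm:main}
Let Assumption~\ref{ass} hold. Consider any sequence of policies with $\Prob(n_t\ge\ell_t)\to1$, and any $\lambda=\lambda_t\in[\ell_t,t]$. Then \eqref{eq:est} is well defined with probability tending to one, and
\[
B_t(\hat\theta_t-\theta)\cid\mathcal N(0,\mathrm I_k).
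\]
There is a constant $C$, not depending on the policy, such that with probability tending to one
\[
\|B_t^{-1}\|\le C\Big(\frac1{\sqrt\lambda}+\frac{\sqrt\lambda}{n_t}\Big).
\]
If $\lambda/n_t\cip0$, one may take $G=0$, and $\sqrt{2\lambda}\,(\hat\theta_t-\theta)/\hat\sigma\cid\mathcal N(0,\mathrm I_k)$.
\end{theorem}

A choice of $\lambda$ of order $n_t$ gives the rate $n_t^{-1/2}$. Any other admissible choice costs precision but leaves the limit law unchanged.

\paragraph*{Key steps of the proof}
\begin{enumerate}[label=(\roman*)]
\item Proposition~\ref{prop:lin} shows that $\tilde y_s$ equals $v_s^\top\theta$ plus noise, up to an error that is negligible along every tested direction. The bound is relative to the variation of the residuals in that direction, so it survives ill-conditioned designs.
\item Proposition~\ref{prop:info} shows that the residuals carry information of order at least $n_t$ along any predictable sequence of unit vectors. This makes $\Psi_t$ a strict contraction.
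\item A telescoping identity makes the total conditional variance in \eqref{eq:est} asymptotically deterministic. The martingale CLT therefore applies without stability of the policy.
\end{enumerate}

Let $N_t=\sum_{s\le t}I_s\1\{X_s\in\K\}$ be the number of informative pulls.

\begin{corollary}[Rates and directional confidence sets]\label{cor:rates}
Under Assumption~\ref{ass}, Theorem~\ref{thm:main} applies in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item If $r_t$ is deterministic and $t^{2\alpha}r_t\to0$ for some $\alpha>0$, then $\lambda=1/r_t$ gives $\hat\theta_t-\theta=O_\Prob(\sqrt{r_t})$.
\item If $t^\varrho/N_t=O_\Prob(1)$ for some $\varrho\in(2/3,1]$, then $\lambda=t^{3\varrho-2}$ gives $\hat\theta_t-\theta=O_\Prob(t^{1-3\varrho/2})$. For $\varrho=1$ this is the parametric rate.
\end{enumerate}
Whenever Theorem~\ref{thm:main} applies, the set
\[
\Big\{\frac{(1,\vartheta)}{\|(1,\vartheta)\|}:\ \|B_t(\hat\theta_t-\vartheta)\|^2\le\chi^2_{k,1-\tau}\Big\}
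\]
covers $\beta/\|\beta\|$ with probability tending to $1-\tau$.
\end{corollary}

\subsection{Optimality of the Effective Sample Size}\label{sec:lower}

The next result shows that no guarantee stated in terms of the distributions of the propensities can improve on $n_t^{-1/2}$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $P_X$ be uniform on $\K=[-1,1]^d$, let $f(u)=u$, and let the noise be $\mathcal N(0,\sigma^2)$. Take any laws $\mathcal L_1,\dots,\mathcal L_t$ on $[0,1]$. There is a non-adaptive two-armed policy with $\pi_s(X)\sim\mathcal L_s$ for every $s$ such that, with $\delta=\min\{1,\sigma n_t^{-1/2}\}$,
\[
\inf_{\bar\theta}\ \max_{\theta\in\{0,\,\delta\e_1\}}\Prob_\theta\big(\|\bar\theta-\theta\|\ge\delta/2\big)\ge\frac13 .
\]
The infimum is over all estimators, including randomized ones that know $f$, $P_X$ and the policy.
\end{theorem}

For Bernoulli laws with mean $t^{\varrho-1}$, the policy is deterministic, pulls the arm about $t^\varrho$ times, and has $n_t=t^{3\varrho-2}$. Thus the rate in Corollary~\ref{cor:rates}(ii) is optimal, and uniformly consistent estimation is impossible for this policy when $\varrho\le2/3$.

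\subsection{Adaptation and Semiparametric Efficiency}\label{sec:eff}

Run Algorithm~\ref{alg} with $\lambda=t$, and define the least squares estimator
\[
\check\theta_t=H_t^{-1}\sum_{s=1}^tv_s\tilde y_s .
\]
We say that the policy \emph{converges} to a deterministic function $\pi$ if $t^{-1}\sum_{s\le t}\int|\pi_s-\pi|\,dP_X\cip0$. The limit may vanish on a set of positive probability. Let $m^\star(u)$ be the conditional mean of $z$ given $x^\top\beta=u$ under the measure $\pi\,dP_X$, and put
\begin{equation}\label{eq:J}
J=\int f'(x^\top\beta)^2\,\{z-m^\star(x^\top\beta)\}^{\otimes2}\,\pi(x)\,dP_X(x).
\end{equation}
Call an estimator $\bar\theta_t$ \emph{regular} if $\sqrt t(\bar\theta_t-\theta)-a$ has the same limit law under all local models
\begin{equation}\label{eq:sub}
\big(\theta+a/\sqrt t,\ \ f-a^\top\varphi/\sqrt t\big),\qquad a\in\R^k,\quad\varphi\in C_c^\infty(\R;\R^k).
\end{equation}
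The policy, viewed as a map from histories to actions, and the other arms are held fixed.

\begin{theorem}[Adaptation and efficiency]\label{thm:eff}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\alph*)]
\item For any policies with $\Prob(n_t\ge\ell_t)\to1$, we have $\|\check\theta_t-\theta\|\le(\log t)^Cn_t^{-1/2}$ with probability tending to one, where $C$ is a constant.
\item Suppose that $\E\|X\|^2<\infty$ and that the policy converges to $\pi$, with $\int f'(x^\top\beta)^2\pi\,dP_X>0$. Then $J$ is positive definite, $H_t/t\cip J$, and
\[
\sqrt t(\check\theta_t-\theta)\cid\mathcal N(0,\sigma^2J^{-1}),\qquad \hat\sigma^{-1}H_t^{1/2}(\check\theta_t-\theta)\cid\mathcal N(0,\mathrm I_k).
\]
\item If in addition the noise is Gaussian, then $\check\theta_t$ is regular. No regular estimator has a limit law with variance smaller than that of $\mathcal N(0,\sigma^2J^{-1})$ in any direction.
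\end{enumerate}
\end{theorem}

The propensity enters \eqref{eq:J} as a factor of the information. Regions where the arm is rarely pulled contribute little, but they do not inflate the variance as they do under inverse weighting.

\section{Inference under Sublinear Regret}\label{sec:regret}

Define the cumulative regret and the advantage of arm $i$ by
\[
R_t=\sum_{s\le t}\Big\{\max_jf_j(X_s^\top\beta_j)-f_{A_s}(X_s^\top\beta_{A_s})\Big\},\qquad
\operatorname{gap}(x)=f_i(x^\top\beta_i)-\max_{j\ne i}f_j(x^\top\beta_j).
\]

\begin{corollary}[Sublinear regret implies $\sqrt t$-inference]\label{cor:regret}
Let Assumption~\ref{ass} hold, and suppose that $\Prob\{\operatorname{gap}(X)>0,\ f'(X^\top\beta)\ne0\}>0$. Consider any policy with $R_t/t\cip0$.
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{thm:main} applies with $\lambda=t$, and $\|B_t^{-1}\|=O_\Prob(t^{-1/2})$.
\item If also $\Prob\{\operatorname{gap}(X)=0\}=0$ and $\E\|X\|^2<\infty$, then Theorem~\ref{thm:eff}(b)--(c) applies with $\pi=\1\{\operatorname{gap}>0\}$.
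\end{enumerate}
\end{corollary}

Part (i) allows ties between arms, where the policy need not converge. In part (ii), the limit law is the same for all policies with sublinear regret, so one may choose among them on regret alone. For example, take an $\varepsilon$-greedy policy with sublinear regret and exploration probability $s^{-\omega}$, $0<\omega<1$. The guarantee of \citet{abs} is $t^{-(1-\omega)/2}$. From the same data, we obtain $t^{-1/2}$ with the efficient constant.

\section{Conclusion}

The precision available for an index in a single-index bandit is controlled by \eqref{eq:n}, which can be of order $t$ even when the smallest propensity is zero. That precision can be reached without knowing the policy or the covariate law.

The results have limitations. They are asymptotic in fixed dimension and rely on a correctly specified model. The algorithm solves fixed-point problems involving $t^{O(d)}$ tests, so it establishes what is statistically possible; we have not evaluated it numerically. We do not treat effective sample sizes that diverge more slowly than $\ell_t$, or inference for the link.

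\newpage
\appendix
\section*{Supplement to ``Single-Index Bandits without Overlap''}

Throughout, $t$ is large. Positive constants $c,C$ may change from line to line and do not depend on $t$ or the policy. In Sections~\ref{app:aux}--\ref{app:main} they depend only on $d$, $\nu$, the noise law, bounds on $\|\theta\|$, $|f(0)|$ and the H\"older norm of $f'$, and the bounds defining $\K$. In particular, Theorem~\ref{thm:main} holds uniformly over the models in Theorem~\ref{thm:lower}.

We write $x\lp y$ for $x\le\Lambda^Cy$. For a real sequence $\xi$, we write $\|\xi\|_2^2=\sum_s\xi_s^2$.

We use the martingale CLT in the following form \citep[Corollary~3.1 and the subsequent remarks, with the Cram\'er--Wold device]{hallheyde}. Suppose a square-integrable martingale difference array satisfies the conditional Lindeberg condition, and its summed conditional covariances converge in probability to a constant matrix $\Sigma$. Then its row sums converge in law to $\mathcal N(0,\Sigma)$.

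\section{Auxiliary Results for Section~\ref{sec:alg}}\label{app:aux}

Clipping preserves the single-index structure. Define
\[
\bar f(u)=\E\chi(f(u)+\varepsilon),\qquad g(x)=\bar f(x^\top\beta),\qquad \te_s=I_s\{y_s-g(X_s)\}.
\]
By (M2), $\E[\te_s\mid\G_s]=0$. Also $|\te_s|\le2\Lambda^2$ and $|g|\le\Lambda^2$.

\begin{lemma}[Clipping]\label{lem:clip}
The function $\bar f'$ is bounded and $\nu$-H\"older, uniformly in $t$. Moreover, $\sup_{x\in\B}|\bar f'(x^\top\beta)-f'(x^\top\beta)|\to0$. On $\{I_s=1,X_s\in\B\}$, we have $\E[(\te_s-\varepsilon_s)^2\mid\G_s]\to0$ uniformly.
\end{lemma}

\begin{proof}
We have $\bar f'(u)=f'(u)\,\E\chi'(f(u)+\varepsilon)$. The second factor is bounded and Lipschitz uniformly in $t$, which proves the first claim.

For $x\in\B$, the number $w=f(x^\top\beta)$ satisfies $|w|\le C\Lambda$. Between $w$ and $w+\varepsilon$ we therefore have
\[
0\le1-\chi'\le T:=\tanh^2\{(C\Lambda+|\varepsilon|)/\Lambda^2\}.
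\]
Hence $|\bar f'-f'|\le C\,\E T$ at $x^\top\beta$. The difference $\te_s-\varepsilon_s$ is the centered version of $\chi(w+\varepsilon_s)-\chi(w)-\varepsilon_s$, so its conditional second moment is at most $\E[\varepsilon^2T^2]$. Both bounds vanish by dominated convergence.
\end{proof}

\begin{lemma}[Calibration and concentration]\label{lem:cap}
Consider the inequalities
\begin{equation}\label{eq:self}
\Big|\sum_{s\le n}\zeta_s\Big|\lp1+\Big(\sum_{s\le n}\zeta_s^2\Big)^{1/2}\qquad\text{for all }n\le t .
\end{equation}
(a) They hold on every path for the outcomes of every test of every forecaster. (b) They hold with probability at least $1-2\lceil\log_2t\rceil e^{-\Lambda^2}$ for any martingale difference sequence with $|\zeta_s|\lp1$.
\end{lemma}

\begin{proof}
Let $|\zeta_s|\le b$ and $\mathcal S=\{\pm2^{-j}/b:1\le j\le\lceil\log_2t\rceil\}$. Suppose that $\prod_{s\le n}(1+\kappa\zeta_s)\le e^M$ for all $\kappa\in\mathcal S$, with $M\ge0$. Put $V=\sum_{s\le n}\zeta_s^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\kappa\sum\zeta_s\le M+\kappa^2V$.

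The number $\kappa_0=1/(2b+\sqrt V)$ lies in $[1/(bt),1/(2b)]$. Thus $\mathcal S$ contains elements of both signs with modulus in $[\kappa_0/2,\kappa_0]$, and
\[
\Big|\sum_{s\le n}\zeta_s\Big|\le(2M+1)(2b+\sqrt V).
\]

For (a), the total capital changes by $F(m)^\top(X_s-m)\le0$ in each call, by \eqref{eq:vi}. Every capital therefore stays below $|\mathcal E||\mathcal S|\le t^C$, and we take $b=\Lambda^5$ and $M=C\log t$. For (b), each product is a nonnegative martingale with mean one. Apply Ville's maximal inequality with $M=\Lambda^2$.
\end{proof}

We use two consequences of part (b). First, if $\xi_s$ is $\G_s$-measurable and $|\xi_s|\lp1$, then
\begin{equation}\label{eq:noise}
\Big|\sum_{s\le n}\xi_s\te_s\Big|\lp1+\Big(\sum_{s\le n}\xi_s^2\Big)^{1/2}\qquad\text{for all }n\le t .
\end{equation}
Second, let $T_s$ be adapted with $0\le T_s\lp1$, and let $\bar T_s=\E[T_s\mid\F_{s-1}]$. Then
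\[
\Big|\sum(T_s-\bar T_s)\Big|\le\Lambda^C\Big[1+\Big\{\sum(T_s+\bar T_s)\Big\}^{1/2}\Big]\le\frac13\sum(T_s+\bar T_s)+\Lambda^{C'},
\]
and so
\begin{equation}\label{eq:comp}
\sum\bar T_s\le2\sum T_s+\Lambda^C,\qquad\sum T_s\le2\sum\bar T_s+\Lambda^C .
\end{equation}
Below, part (b) is applied to at most $t^C$ sequences, each specified in advance as a function of the history and the true model. Let $\Omega_t$ be the event on which all these applications hold. Then $\Prob(\Omega_t)\to1$.

\begin{lemma}[Ramp expansion]\label{lem:ramp}
Suppose that $x^\top\beta$ varies by at most $r\ge1/t$ over a nonempty set $S\subset\B$, and let $\mu\in\R$. There are coefficients $(\alpha_\rho)_{\rho\in\mathcal R}$ with
\[
\sum_\rho|\alpha_\rho|\le C\Big(r+\sup_S|g-\mu|\Big),\qquad\sup_S\Big|g-\mu-\sum_\rho\alpha_\rho\rho\Big|\lp t^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\vartheta\in\mathcal V$ be nearest to $\theta$, so that $|u_\vartheta(x)-x^\top\beta|\lp t^{-2}$ on $\B$. Cover $u_\vartheta(S)$ by consecutive points $w_0<\dots<w_n$ of $t^{-2}\mathbb Z\cap[-\Lambda^2,\Lambda^2]$ with $w_n-w_0\le2r$. The linear interpolant of $\bar f-\mu$ at these points is
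\[
\bar f(w_0)-\mu+\sum_{j<n}\{\bar f(w_{j+1})-\bar f(w_j)\}\min\{1,t^2(u-w_j)_+\}.
\]
Evaluate it at $u=u_\vartheta(x)$. Both bounds follow because $\bar f$ is Lipschitz.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\begin{lemma}[Accuracy of the local estimates]\label{lem:local}
The following hold on $\Omega_t$.
\begin{enumerate}[label=(\alph*)]
\item If $Q$ is certified and $x\in Q$, then $|\hat\mu_Q-g(x)|\lp h$ and $\|\hat\gamma_Q-\bar f'(x^\top\beta)\beta\|\lp h^\nu$.
\item Once $\Theta$ is defined, it contains $\theta$.
\item If $W$ is open and $x\in S_W$, then
\[
|x^\top\beta-\inf W|\lp\eta,\qquad|g(x)-\mu_W|\lp\eta,\qquad|\bar f'(x^\top\beta)-c_W|\lp\eta^\nu .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $|\xi_{s,j}|\le h$, a certified cube contains at least $h^{-4}$ pulls. The bound for $\hat\mu_Q$ follows from \eqref{eq:noise} and the Lipschitz property of $g$.

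Fix $j$. Write $\xi_s=\xi_{s,j}$ and $V=V_{Q,j}$, so that the forecast is $X_s-\xi_s\e_j$. Then
\[
\sum\xi_sy_s=\sum\xi_s\{g(X_s)-g(X_s-\xi_s\e_j)\}+\sum\xi_sg(X_s-\xi_s\e_j)+\sum\xi_s\te_s .
\]
The first sum is $V\{\partial_jg(x)+O(h^\nu)\}$ by the mean value theorem. For the second, expand $g$ by Lemma~\ref{lem:ramp} with $S=\bar Q$ and $\mu=0$. Each ramp contributes a sum of test outcomes, so by Lemma~\ref{lem:cap}(a) the second sum has modulus $\lp1+\sqrt V$. The third obeys the same bound by \eqref{eq:noise}. Divide by $V\ge h^{-2}$.

(b) By (a), $\|z(\hat\gamma_Q)-\hat\gamma_{Q,1}\theta\|\lp h^\nu$. A steep cube has $|\hat\gamma_{Q,1}|\ge1/\Lambda$, so the center of $\Theta$ is within $\Lambda^Ch^\nu\le\eta$ of $\theta$.

(c) For $\vartheta\in\Theta$ and $x\in\B$, we have $|u_\vartheta(x)-x^\top\beta|\le2\sqrt k\Lambda\eta$. This gives the first bound. For the others, compare $x$ with a point of $S_W$ in the cube that opened $W$, and use (a) and Lemma~\ref{lem:clip}.
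\end{proof}

\begin{proposition}[Reduction to a linear model]\label{prop:lin}
On active rounds, define $\delta_s$ by $\tilde y_s=v_s^\top\theta+\te_s+\delta_s$. On other rounds, set $\delta_s=0$. On $\Omega_t$, every tested direction $(a_s)$ satisfies
\[
\Big|\sum_{s\le t}(a_s^\top v_s)\,\delta_s\Big|\lp1+\eta^{\nu/2}\Big\{\sum_{s\le t}(a_s^\top v_s)^2\Big\}^{1/2}.
\]
\end{proposition}

\begin{proof}
All sums run over active rounds. In a round with window $W$, put
\[
\Delta_s=v_s^\top(\theta-\theta_s),\qquad b_s=g(m_s)-\mu_W .
\]
Both $X_s$ and $m_s$ lie in the convex set $D_s\subset S_W$, on which $u_{\theta_s}$ is constant. Hence $(X_s-m_s)^\top\beta=\Delta_s/c_W$. The mean value theorem, Lemma~\ref{lem:local}(c) and $|c_W|\ge1/\Lambda$ give
\begin{equation}\label{eq:decomp}
\bar y_s=\omega_s\Delta_s+b_s+\te_s,\qquad|\omega_s-1|\lp\eta^\nu,\qquad\delta_s=(\omega_s-1)\Delta_s+b_s .
\end{equation}

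\emph{The link term.} Let $\xi_s=a_s^\top v_s$ for a tested direction. By Lemmas~\ref{lem:ramp} and~\ref{lem:local}(c), on $S_W$ the function $g-\mu_W$ is a combination of ramps with $\sum|\alpha_\rho|\lp\eta$, up to an error $\lp t^{-2}$. The first family of tests in \eqref{eq:tests} has outcomes $\1\{U_s\in W\}\rho(m_s)\xi_s$. There are $2\Lambda^2/\eta$ windows, so Lemma~\ref{lem:cap}(a) and Cauchy--Schwarz yield
\begin{equation}\label{eq:calib}
\Big|\sum\xi_sb_s\Big|\lp\frac1t+\sum_W\eta\Big\{1+\Big(\sum_{s:U_s\in W}\xi_s^2\Big)^{1/2}\Big\}\lp1+\sqrt\eta\,\|\xi\|_2 .
\end{equation}

\emph{The pilot term.} Since $\theta\in\Theta$, the projection in the pilot step does not increase the $H_s$-distance to $\theta$. Therefore
\[
\|\theta-\theta_{s+1}\|_{H_s}^2\le\|\theta-\theta_s\|_{H_{s-1}}^2+\Delta_s^2-2\Delta_s\bar y_s+\bar y_s^2\,v_s^\top H_s^{-1}v_s .
\]
The identity $v_s^\top H_s^{-1}v_s=1-\det H_{s-1}/\det H_s$ gives $\sum v_s^\top H_s^{-1}v_s\le\log\det H_t\lp1$. Also $|\bar y_s|\le2\Lambda^2$, and the initial distance is at most $\eta$. Summing and inserting \eqref{eq:decomp}, we obtain
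\[
\sum(2\omega_s-1)\Delta_s^2\le\Lambda^C+2\Big|\sum\Delta_sb_s\Big|+2\Big|\sum\Delta_s\te_s\Big| .
\]
Take $a_s=\vartheta-\theta_s$, with $\vartheta\in\mathcal V$ nearest to $\theta$. Then $|a_s^\top v_s-\Delta_s|\lp t^{-2}$, so \eqref{eq:calib} also holds for $\xi_s=\Delta_s$. Together with \eqref{eq:noise}, this gives $\|\Delta\|_2^2\lp1+\|\Delta\|_2$, and hence $\|\Delta\|_2\lp1$.

By Cauchy--Schwarz, $|\sum\xi_s(\omega_s-1)\Delta_s|\lp\eta^\nu\|\xi\|_2$. Adding \eqref{eq:calib} completes the proof.
\end{proof}

We next bound the information from below. For sets $E_s\subset\K$, define
\[
\iota_s(E_s)=\int_0^1P_X\{x\in E_s:\pi_s(x)>\tau\}^3\,d\tau,\qquad\mathcal I(E_\bullet)=\sum_{s\le t}\iota_s(E_s).
\]
Then $\mathcal I(\K)=n_t$. By Minkowski's inequality, $\mathcal I^{1/3}$ is subadditive under unions.

\begin{lemma}[Cubic lower bound]\label{lem:cube}
Let $\Phi:\R^d\to\R$ be measurable. Suppose that $\Phi(x+rw)=\Phi(x)+r$ for all $x$ and $r$, where $\|w\|\le\|\theta\|+2$. Then every Borel set $E\subset\K$ satisfies
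\[
\int_E\Phi^2\pi_s\,dP_X\ge c\,\iota_s(E).
\]
\end{lemma}

\begin{proof}
Each line parallel to $w$ meets $\{|\Phi|\le r\}$ in a segment of length $2r\|w\|$. Since $\K$ is bounded and $p$ is bounded on $\K$, Fubini's theorem gives $P_X(\K\cap\{|\Phi|\le r\})\le C_1r$. For $E'\subset\K$, take $r=P_X(E')/(2C_1)$ to get
\[
\int_{E'}\Phi^2\,dP_X\ge r^2\{P_X(E')-C_1r\}=\frac{P_X(E')^3}{8C_1^2}.
\]
Apply this to $E'=E\cap\{\pi_s>\tau\}$ and integrate over $\tau\in[0,1]$.
\end{proof}

\begin{proposition}[Information in the residuals]\label{prop:info}
Let $\K_s$ be the part of $\K$ covered by cubes certified before round $s$. The following hold on $\Omega_t$.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal I(\K\setminus\K_\bullet)\le h^{-C}$.
\item For $x\in\K_s$, the value $u_{\theta_s}(x)$ lies in a window $W$ that is open in round $s$, and $|c_W-f'(x^\top\beta)|=o(1)$ uniformly.
\item Fix in advance at most $t^C$ sequences of $\F_{s-1}$-measurable unit vectors $a_s\in\R^k$. If $n_t\ge\ell_t$, each of them satisfies $\sum_s(a_s^\top v_s)^2\ge c\,n_t$.
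\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $E_s^{Q,j}=\K\cap Q$ if $V_{Q,j}<h^{-2}$ before round $s$, and let it be empty otherwise. The variables $T_s=I_s\1\{X_s\in E_s^{Q,j}\}\xi_{s,j}^2$ sum to at most $h^{-2}+1$.

Given $\F_{s-1}$, the forecast of the local forecaster $(Q,j)$ depends only on the coordinates of $X_s$ other than the $j$th. Lemma~\ref{lem:cube} with $w=\e_j$ therefore gives $\E[T_s\mid\F_{s-1}]\ge c\,\iota_s(E_s^{Q,j})$. By \eqref{eq:comp}, $\mathcal I(E_\bullet^{Q,j})\le Ch^{-2}$. Since $\K\subset\B$, the set $\K\setminus\K_s$ is the union of the $d(2\Lambda/h)^d$ sets $E_s^{Q,j}$. Subadditivity proves (a).

(b) Let $Q$ be the certified cube containing $x$. By Lemmas~\ref{lem:clip} and~\ref{lem:local}(a), $|\hat\gamma_{Q,1}|\ge c$ and $\|\hat\gamma_Q\|\le C$. Thus $Q$ is steep, $\Theta$ is defined, and $\|\theta_s-\theta\|\le2\eta$. It follows that $u_{\theta_s}(x)$ lies in some window $W$. Since $x\in Q\cap S_W$, this window is open. Lemmas~\ref{lem:clip} and~\ref{lem:local}(c) give the bound on $c_W$.

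(c) Given $\F_{s-1}$, everything supplied to the main forecaster is a function of $U_s$. So $z(m_s)=\mathsf z_s(U_s)$ for an $\F_{s-1}$-measurable function $\mathsf z_s$, which we set to zero where it is undefined. Put
\[
\Phi(x)=a_s^\top\{z-\mathsf z_s(u_{\theta_s}(x))\},\qquad w=(-\theta_s^\top a_s,\ a_s).
\]
Since $u_{\theta_s}(w)=0$, Lemma~\ref{lem:cube} applies. The conditional expectation of $(a_s^\top v_s)^2$ is the integral of $c_W^2\Phi^2\pi_s$ over the contexts at which a pull would be active. By (b), on $\Omega_t$,
\[
\E[(a_s^\top v_s)^2\mid\F_{s-1}]\ge c\int_{\K_s}\Phi^2\pi_s\,dP_X\ge c\,\iota_s(\K_s).
\]
By (a) and subadditivity, $\mathcal I(\K_\bullet)\ge n_t/4-h^{-C}$. Now use \eqref{eq:comp} and $h^{-C}=o(\ell_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Identities for the weights.} Put $\psi_s=\Psi_{s-1}v_s$, which is $\G_s$-measurable. The recursion for $\Psi_s$ gives
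\[
\frac1\lambda\sum_{s\le t}\psi_sv_s^\top=\mathrm I_k-\Psi_t,\qquad
\Psi_s\Psi_s^\top=\Psi_{s-1}\Psi_{s-1}^\top-\frac1\lambda\Big(2-\frac{\|v_s\|^2}\lambda\Big)\psi_s\psi_s^\top .
\]
We have $\|v_s\|^2/\lambda\le4k\Lambda^4/\ell_t\to0$. Hence, on every path, $\Psi_s$ is invertible, $\|\Psi_s\|\le1$, and
\begin{equation}\label{eq:budget}
\sum_{s\le t}\psi_s\psi_s^\top\preceq\lambda\mathrm I_k,\qquad\frac2\lambda\sum_{s\le t}\psi_s\psi_s^\top+\Psi_t\Psi_t^\top=\mathrm I_k+o(1),
\end{equation}
with a deterministic bound on the $o(1)$ term.

\emph{Contraction.} Work on $\Omega_t\cap\{n_t\ge\ell_t\}$. For $a$ in a $t^{-2}$-net of the unit sphere, put $a_s=\Psi_{s-1}^\top a/\|\Psi_{s-1}^\top a\|$. Then
\[
\|\Psi_s^\top a\|^2\le\|\Psi_{s-1}^\top a\|^2\{1-(a_s^\top v_s)^2/\lambda\}.
\]
Proposition~\ref{prop:info}(c) gives $\|\Psi_t^\top a\|\le e^{-cn_t/\lambda}$. Passing from the net to the sphere costs a factor $(1-t^{-2})^{-1}$. Since $n_t/\lambda\ge1/t$, this factor is absorbed by reducing $c$. Thus $\mathrm I_k-\Psi_t$ is invertible, and
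\begin{equation}\label{eq:contract}
\|\Psi_t\|\le e^{-cn_t/\lambda},\qquad\|(\mathrm I_k-\Psi_t)^{-1}\|\le1+\frac\lambda{cn_t}.
\end{equation}

\emph{Variance estimation.} By Proposition~\ref{prop:info}(c), the number $N'$ of active rounds is at least $\ell_t/\Lambda^C$. On these rounds, $|\bar y_s^2-\te_s^2|\lp\eta$ by Lemma~\ref{lem:local}(c), and $\E[\te_s^2\mid\G_s]=\sigma^2+o(1)$ by Lemma~\ref{lem:clip}. By \eqref{eq:self}, the sum of the centered variables $\te_s^2$ over active rounds has modulus $\lp1+\sqrt{N'}$. Hence $\hat\sigma^2\cip\sigma^2$. With \eqref{eq:contract}, this proves the bound on $\|B_t^{-1}\|$.

\emph{Normality.} Substituting the definition of $\delta_s$ into \eqref{eq:est} gives
\[
\hat\sigma B_t(\hat\theta_t-\theta)=\Big\{\sqrt{\frac2\lambda}\sum_{s\le t}\psi_s\te_s+\sigma\Psi_tG\Big\}+(\hat\sigma-\sigma)\Psi_tG+\sqrt{\frac2\lambda}\sum_{s\le t}\psi_s\delta_s .
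\]
The middle term is $o_\Prob(1)$. For the last, apply Proposition~\ref{prop:lin} with $a_s=\Psi_{s-1}^\top\e_j$. By \eqref{eq:budget}, each coordinate has modulus at most $\Lambda^C(\lambda^{-1/2}+\eta^{\nu/2})\to0$ on $\Omega_t$.

We analyze the term in braces on the whole probability space. Write $G=t^{-1/2}\sum_{r\le t}G_r$ with independent standard Gaussian vectors $G_r$. The term is then the sum of a martingale difference array of length $2t$. Its first $t$ increments are $\sqrt{2/\lambda}\,\psi_s\te_s$, conditioned on $\G_s$. Its last $t$ increments are $\sigma t^{-1/2}\Psi_tG_r$, conditioned on $\F_t$ and the earlier $G_r$.

The first increments are bounded by $\Lambda^C/\sqrt\lambda\to0$, and the others by $\sigma t^{-1/2}\|G_r\|$. The Lindeberg condition follows. By Lemma~\ref{lem:clip} and \eqref{eq:budget}, the summed conditional covariances converge to $\sigma^2\mathrm I_k$. The martingale CLT and Slutsky's lemma prove the first claim.

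Finally, if $\lambda/n_t\cip0$, then $\Psi_t\cip0$ by \eqref{eq:contract}. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In case (i), \eqref{eq:nlower} gives $n_t\ge c\lambda$. In case (ii), \eqref{eq:comp} gives $\sum q_s\ge N_t/3$ with probability tending to one, and then \eqref{eq:nlower} gives $n_t\ge N_t^3/(27t^2)$. In both cases $\lambda\le t$, $\lambda/\ell_t\to\infty$ and $\lambda/n_t=O_\Prob(1)$. Thus Theorem~\ref{thm:main} applies, with $\|B_t^{-1}\|=O_\Prob(\lambda^{-1/2})$. The coverage statement follows because $\vartheta\mapsto(1,\vartheta)/\|(1,\vartheta)\|$ is injective.
\end{proof}

\section{Proofs of Sections~\ref{sec:lower} and~\ref{sec:eff}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\pi_s(x)$ be the $(1-|z_1|)$-quantile of $\mathcal L_s$. Under $P_X$, the variable $|z_1|$ is uniform on $[0,1]$, so $\pi_s(X)\sim\mathcal L_s$. Up to a null set, $\{\pi_s>\tau\}$ is the slab $\{|z_1|<b\}$ with $b=\mathcal L_s((\tau,1])$. The integral of $z_1^2$ over this slab is $b^3/3$. Hence $\sum_s\int z_1^2\pi_s\,dP_X=n_t/3$.

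Keep the other arm fixed. The Kullback--Leibler divergence between the data laws at $\theta=0$ and $\theta=\delta\e_1$ is $\delta^2n_t/(6\sigma^2)\le1/6$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt{12}<1/3$. The open balls of radius $\delta/2$ about the two parameters are disjoint, so the two error probabilities sum to at least $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(a)]
We have
\begin{equation}\label{eq:ols}
H_t(\check\theta_t-\theta)=-\theta+\sum_{s\le t}v_s\te_s+\sum_{s\le t}v_s\delta_s .
\end{equation}
Work on $\Omega_t\cap\{n_t\ge\ell_t\}$. By \eqref{eq:noise} and Proposition~\ref{prop:lin}, every $a\in\mathcal V$ satisfies
\[
|a^\top H_t(\check\theta_t-\theta)|\lp1+\|a\|_{H_t}.
\]
Both $H_t$ and the right side of \eqref{eq:ols} have norm $\lp t$, so rounding extends this bound to all unit vectors. Take $a$ parallel to $\check\theta_t-\theta$. Since $\|a\|_{H_t}\ge1$, we get $\|\check\theta_t-\theta\|\lp\lambda_{\min}(H_t)^{-1/2}$. Proposition~\ref{prop:info}(c), applied to constant sequences from a $t^{-2}$-net, gives $\lambda_{\min}(H_t)\ge cn_t$.
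\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(b)]
Write $u=x^\top\beta$ and $d\mathsf M=f'(u)^2\pi\,dP_X$. The extra weight $f'(u)^2$ depends only on $u$, so $m^\star$ is also the conditional mean of $z$ under $\mathsf M$. For $a\neq0$, the set $\{a^\top z=a^\top m^\star(u)\}$ is Lebesgue null. Since $\mathsf M$ is nonzero and absolutely continuous, $J\succ0$.

The sets
\[
\K^j=\{x:\ \|x\|\le j,\ p(x)\le j,\ |f'(u)|\ge1/j\}
\]
increase to $\{f'(u)\ne0\}$, up to a null set. For large $j$ they are informative and $\int_{\K^j}\pi\,dP_X>0$. Convergence of the policy and \eqref{eq:nlower} then give $n_t\ge ct$ with probability tending to one. In particular, $\hat\sigma\cip\sigma$.

We need two further facts. First, for every $\Phi\in L^1(P_X)$,
\begin{equation}\label{eq:lln}
\frac1t\sum_{s\le t}I_s\Phi(X_s)\cip\int\Phi\,\pi\,dP_X .
\end{equation}
For bounded $\Phi$, this follows from a martingale variance bound and convergence of the policy. The general case follows by truncation. Second, for $\K=\K^j$, H\"older's inequality and Proposition~\ref{prop:info}(a) give, on $\Omega_t$,
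\begin{equation}\label{eq:lost}
\sum_{s\le t}\int_{\K\setminus\K_s}\pi_s\,dP_X\le t^{2/3}h^{-C}=o(t).
\end{equation}

\emph{Step 1: comparison residuals.} Fix $\epsilon>0$, and choose a bounded Lipschitz function $\bar m$ with $\int\|\bar m(u)-m^\star(u)\|^2d\mathsf M\le\epsilon$. Put
\[
\bar v_s=I_sf'(X_s^\top\beta)\{Z_s-\bar m(X_s^\top\beta)\}.
\]
By \eqref{eq:lln}, $t^{-1}\sum\bar v_s^{\otimes2}\cip\bar J$, where $\bar J=J+\int(\bar m-m^\star)^{\otimes2}d\mathsf M$.

For each window $W$, let $\vartheta_W\in\mathcal V$ be nearest to $\bar m(\inf W)$. Put $v_s^\circ=c_W(Z_s-\vartheta_W)$ on active rounds, and $v_s^\circ=0$ otherwise. We claim that
\begin{equation}\label{eq:close}
\sum_{s\le t}\|v_s^\circ-\bar v_s\|^2=o_\Prob(t).
\end{equation}
On active rounds, Lemmas~\ref{lem:clip} and~\ref{lem:local}(c) give $\|v_s^\circ-\bar v_s\|\le o(1)(1+\|Z_s\|)$, so these rounds contribute $o_\Prob(t)$. By Proposition~\ref{prop:info}(b), an inactive pull in $\K=\K^j$ lies in $\K\setminus\K_s$. By \eqref{eq:lost} and \eqref{eq:comp}, there are $o_\Prob(t)$ such pulls, and $\bar v_s$ is bounded on them. Inactive rounds with $X_s\notin\K^j$ contribute, in expectation, at most
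\[
t\int_{(\K^j)^c}f'(u)^2\|z-\bar m(u)\|^2\,dP_X .
\]
The integral tends to zero as $j\to\infty$. This proves \eqref{eq:close}.

\emph{Step 2: approximate orthogonality.} With $\vartheta=\vartheta_W$, the second family of tests in \eqref{eq:tests} has outcomes $\1\{U_s\in W\}(v_s-v_s^\circ)^\top v_s$. Summing Lemma~\ref{lem:cap}(a) over windows gives $|\sum(v_s-v_s^\circ)^\top v_s|\lp\sqrt t/\eta$. Consequently,
\begin{equation}\label{eq:pyth}
\frac1t\sum\|v_s-v_s^\circ\|^2=\frac1t\sum\|v_s^\circ\|^2-\frac1t\sum\|v_s\|^2+o(1)\le\tr J+\epsilon-\frac1t\sum\|v_s\|^2+o_\Prob(1).
\end{equation}

\emph{Step 3: no forecast beats the conditional mean.} Fix $\K=\K^j$, and define
\[
\tau_j=\inf_\mu\int_{\K^j}\|z-\mu(u)\|^2\,d\mathsf M,
\]
where the infimum is over measurable functions $\mu$. Let $\bar{\mathsf z}_s$ be the forecast function $\mathsf z_s$ projected onto the ball of radius $j$. On $\K$, this projection does not increase the distance to $z$. By Proposition~\ref{prop:info}(b), on $\Omega_t$,
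\[
\E[\|v_s\|^2\mid\F_{s-1}]\ge(1-o(1))\int_{\K_s}f'(u)^2\,\|z-\bar{\mathsf z}_s(u_{\theta_s}(x))\|^2\,\pi_s\,dP_X .
\]
Before $\Theta$ is defined, $\K_s$ is empty, and we read $\theta_s$ as $\theta$ in this integral. The integrand is bounded. By \eqref{eq:lost} and convergence of the policy, replacing $\pi_s\1_{\K_s}$ by $\pi\1_\K$ changes its time average by $o_\Prob(1)$.

Next, $u_{\theta_s}=u_\theta\circ\mathsf T_s$, where $\mathsf T_s(x)=(x^{(1)}+(\theta_s-\theta)^\top z,\ z)$ and $\|\theta_s-\theta\|\le2\eta$. These shears preserve Lebesgue measure and the coordinate $z$. They move the restriction of $\mathsf M$ to $\K$ by $o(1)$ in total variation, uniformly in $s$. To see this, approximate its density in $L^1$ by a continuous function with compact support. Therefore
\[
\int_\K\|z-\bar{\mathsf z}_s(u_{\theta_s}(x))\|^2\,d\mathsf M\ge\tau_j-o(1).
\]
Since $\|v_s\|^2\lp1$, inequality \eqref{eq:self} now yields $t^{-1}\sum\|v_s\|^2\ge\tau_j-o_\Prob(1)$.

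The minimizer defining $\tau_j$ is $\E_{\mathsf M}[z\1_{\K^j}\mid u]/\E_{\mathsf M}[\1_{\K^j}\mid u]$. As $j\to\infty$, it converges $\mathsf M$-almost everywhere to $m^\star(u)$. Fatou's lemma gives $\liminf_j\tau_j\ge\tr J$. Hence $t^{-1}\sum\|v_s\|^2\ge\tr J-o_\Prob(1)$.

\emph{Step 4: conclusion.} Step 3, \eqref{eq:close} and \eqref{eq:pyth} imply
\begin{equation}\label{eq:oracle}
\frac1t\sum_{s\le t}\|v_s-\bar v_s\|^2\le2\epsilon+o_\Prob(1).
\end{equation}
Since $\epsilon$ is arbitrary, Cauchy--Schwarz gives $H_t/t\cip J$. By Proposition~\ref{prop:lin} with $a_s=\e_j$, the last sum in \eqref{eq:ols} has norm $\lp1+\eta^{\nu/2}\sqrt t$ on $\Omega_t$. Thus
\begin{equation}\label{eq:linear}
\sqrt t(\check\theta_t-\theta)=(H_t/t)^{-1}\frac1{\sqrt t}\sum_{s\le t}v_s\te_s+o_\Prob(1).
\end{equation}
The martingale increments $t^{-1/2}v_s\te_s$ are bounded by $\Lambda^C/\sqrt t$. By Lemma~\ref{lem:clip}, their summed conditional covariances converge in probability to $\sigma^2J$. The martingale CLT gives both limits.
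\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(c)]
Fix $\varphi$ and put $\mathsf s(x)=f'(u)z-\varphi(u)$. Under \eqref{eq:sub}, the change in the mean reward, multiplied by $\sqrt t$, converges to $a^\top\mathsf s$ in $L^2(P_X)$ by dominated convergence. The factors belonging to the contexts, the policy and the other arms cancel from the likelihood ratio. By \eqref{eq:lln}, its logarithm is
\[
\frac1{\sigma^2\sqrt t}\sum_{s\le t}I_s\,a^\top\mathsf s(X_s)\,\varepsilon_s-\frac{a^\top J_\varphi a}{2\sigma^2}+o_\Prob(1),
\qquad J_\varphi=J+\int(f'm^\star-\varphi)^{\otimes2}\pi\,dP_X .
\]
The summands satisfy the Lindeberg condition because $\mathsf s\in L^2(P_X)$. The submodel is therefore locally asymptotically normal with information $J_\varphi/\sigma^2$.

In such a family, the convolution theorem states that the limit law of a regular estimator is $\mathcal N(0,\sigma^2J_\varphi^{-1})$ convolved with a probability law \citep[Theorem~3.11.2]{vdvw}. Let $\varphi$ approach $f'm^\star$ in $L^2(\pi\,dP_X)$. Then $J_\varphi\to J$, which proves the variance bound.

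It remains to prove regularity. By \eqref{eq:oracle} and \eqref{eq:lln}, letting $\epsilon\downarrow0$,
\[
\frac1t\sum_{s\le t}v_s\,\mathsf s(X_s)^\top\cip\int f'(u)\{z-m^\star(u)\}\,\mathsf s(x)^\top\pi\,dP_X=J .
\]
On active rounds, Lemma~\ref{lem:clip} gives $\E[\te_s\varepsilon_s\mid\G_s]=\sigma^2+o(1)$. By \eqref{eq:linear} and the martingale CLT, $\sqrt t(\check\theta_t-\theta)$ and the log likelihood ratio are jointly asymptotically normal, with cross-covariance $J^{-1}Ja=a$. Le Cam's third lemma shows that the limit of $\sqrt t(\check\theta_t-\theta)$ under \eqref{eq:sub} is $\mathcal N(a,\sigma^2J^{-1})$.
\end{proof}

\section{Proof of Section~\ref{sec:regret}}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Let $\pi=\1\{\operatorname{gap}>0\}$. The regret in round $s$ is at least
\[
T_s=\min\{1,|\operatorname{gap}(X_s)|\}\;|I_s-\pi(X_s)| .
\]
Thus $\sum T_s=o_\Prob(t)$, and \eqref{eq:comp} gives
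\[
\frac1t\sum_{s\le t}\int\min\{1,|\operatorname{gap}|\}\,|\pi_s-\pi|\,dP_X\cip0 .
\]
Since $P_X(0<|\operatorname{gap}|<\epsilon)\to0$ as $\epsilon\downarrow0$, it follows that
\[
\frac1t\sum_{s\le t}\int_{\{\operatorname{gap}\ne0\}}|\pi_s-\pi|\,dP_X\cip0 .
\]
If ties have probability zero, this says that the policy converges to $\pi$, which proves (ii).

For (i), take $\K=\K^j\cap\{\operatorname{gap}>0\}$, which is informative for large $j$. Then $t^{-1}\sum q_s\cip P_X(\K)>0$. By \eqref{eq:nlower}, $n_t\ge ct$ with probability tending to one. Apply Theorem~\ref{thm:main} with $\lambda=t$.
\end{proof}

\end{document}
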